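\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dto}{\stackrel{\mathscr D}{\longrightarrow}}

\title{\bf Limit laws of likelihood-selected transformed-score estimators for the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformed likelihood scores give closed-form estimators of the beta shape parameters $(\alpha,\beta)$, indexed by a number $r>0$. Vila, Saulo, Quintino and Ramos proved asymptotic normality for fixed $r$ and $\beta>1$, and root-$n$ consistency when $r$ is chosen by likelihood from a finite grid. We extend their central limit theorem to all $\alpha,\beta>0$, make it uniform in bounded $r$, and find the limit law after selection. On every bounded index set with at least two points this law is not normal, with one exception at the uniform distribution. On an equally spaced grid whose length grows with the sample size, at any speed, it is normal if and only if $\beta\le2$. In both cases the selected estimator is asymptotically strictly more concentrated, in the Fisher norm, than every inefficient candidate. Finally, we give a family in which both transformations vary and selection alone attains the Cram\'er--Rao bound at every parameter value.
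\end{abstract}

\noindent{\bf Keywords.} Beta distribution $\cdot$ Closed-form estimator $\cdot$ Gaussian process $\cdot$ Likelihood-guided selection.

\section{Introduction}

The likelihood equations of the beta distribution involve the digamma function and must be solved numerically. Explicit estimators avoid this step. They are so cheap that one can compute a whole family of them and keep the member with the largest likelihood. That member depends on the data, so a central limit theorem for each candidate does not describe the estimator that is finally reported.

Much of the recent work on explicit estimators follows the treatment of the gamma model by \citet{YC}. For the beta model, \citet{TIK} and \citet{Pap} arrived at the same estimator through score adjustment and through a covariance identity. \citet[Proposition 2]{CX} introduced another one and proved its positivity, strong consistency and asymptotic normality. \citet{Ebner} developed a general theory of estimators based on Stein identities, including efficient two-step versions. More recently, \citet{OT} proved that the score-adjusted beta estimator has smaller asymptotic variances than the moment estimator, and \citet{NY} characterized efficiency for scoring-rule estimators through Stein operators. These results do not cover selection by likelihood.

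The closest work is \citet{VSQR}, who introduced a family $\hbt_r$, $r>0$, in which $\hbt_1$ is the Chen--Xiao estimator. Their Theorems 5.1 and 5.2 give strong consistency and asymptotic normality for fixed $r$ when $\beta>1$. Their Corollary 5.4 gives root-$n$ consistency after selection from a fixed finite grid. It leaves the limit law open and points to concentration of the selected index on one grid point as the missing condition for normality. Efficiency is then obtained by a Fisher-scoring step.

In this paper we prove the following, for all $\alpha,\beta>0$.
\begin{enumerate}[(i)]
\item Strong consistency and the central limit theorem hold uniformly over $0<r\le R$. The central limit theorem is uniform over all $r>0$ if and only if $\beta>2$ (Theorem \ref{thm:uniform}).
\item Selection from any index set is strongly consistent and root-$n$ consistent. We find the limit law for all bounded sets, all sets with bounded gaps and, when $\beta>2$, all sets. In these cases we determine exactly when it is normal, and show that selection strictly improves on each inefficient candidate (Theorem \ref{thm:main}, the main result).
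\item On a finite grid, the selected index concentrates only if $\alpha=\beta=1$ and the grid contains $1$ (Corollary \ref{cor:grid}).
\item If both transformations are allowed to vary, selection can be asymptotically efficient without Fisher scoring (Theorem \ref{thm:eff}).
\end{enumerate}

Several ingredients are classical. The operator in Section \ref{sec:scores} is the density Stein operator used by \citet{Ebner}. Localization by concavity is standard \citep{HP}. Our limits have the convolution form of \citet{Hajek}. Nearest-point limits for restricted likelihood go back to \citet{Chernoff}, and non-normality after selection is familiar from model selection \citep{LP}. The new work lies in the analysis of the Gaussian process attached to the family $\hbt_r$.

Section \ref{sec:beta} fixes notation. Section \ref{sec:scores} treats a general pair of transformations, and Section \ref{sec:family} settles existence and positivity of $\hbt_r$. Sections \ref{sec:uniform}, \ref{sec:selection} and \ref{sec:eff} contain the results listed above. Section \ref{sec:end} concludes, and the Appendix proves the auxiliary lemmas.

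\section{The beta distribution}\label{sec:beta}

Let $X_1,\ldots,X_n$, $n\ge2$, be a random sample from $\mathrm{Beta}(\bt)$, where $\bt=(\alpha,\beta)^\top\in(0,\infty)^2$. We work with $Y_i=-\log X_i$, whose density $f$ satisfies
\[
f(y)=\frac{e^{-\alpha y}(1-e^{-y})^{\beta-1}}{B(\alpha,\beta)},\qquad
\frac{f'}{f}=-\alpha+(\beta-1)q,\qquad q(y)=\frac1{e^y-1},\qquad y>0 .
\]
The letters $c,C$ denote positive constants that may depend on $\bt$. We have $f(y)\le Cy^{\beta-1}$ for all $y$ and $f(y)\ge cy^{\beta-1}$ for $y\le1$. Both $q(y)$ and $yq(y)$ are strictly decreasing, and $yq(y)<1$.

Write $Ph=\mathbb E[h(Y_1)]$, $P_nh=n^{-1}\sum_ih(Y_i)$ and $\G_n=\sqrt n(P_n-P)$. The symbol $y$ also denotes the identity function. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence in this space. Let $\G$ be the centered Gaussian process with the same covariances as $\G_n$. The score and its derivative in $y$ are
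\[
S=\begin{pmatrix}-y+Py\\ \log(1-e^{-y})-P\log(1-e^{-y})\end{pmatrix},\qquad
S'=\begin{pmatrix}-1\\ q\end{pmatrix}.
\]
Let $I=P(SS^\top)$ be the Fisher information and $|h|_I=(h^\top Ih)^{1/2}$ the Fisher norm on $\mathbb R^2$. Let $\Pi$ be the projection of $L^2(P)$ onto the orthogonal complement of $\{S_1,S_2\}$. Put
\[
Z_n=I^{-1}\G_nS,\qquad Z=I^{-1}\G S\sim N_2(0,I^{-1}),\qquad
\Delta_n(\hbt)=\sqrt n(\hbt-\bt)-Z_n .
\]
The vector $Z$ is independent of the process $h\mapsto\G(\Pi h)$.

The log-likelihood $\ell_n$, set equal to $-\infty$ outside $(0,\infty)^2$, is concave. A Taylor expansion of $\log B$, whose Hessian is $I$, gives
\begin{equation}\label{lan}
\ell_n(\bt+h/\sqrt n)-\ell_n(\bt)=\tfrac12|Z_n|_I^2-\tfrac12|h-Z_n|_I^2+o(1),
\end{equation}
with a nonrandom remainder that is uniform for bounded $h$.

\begin{lemma}\label{lem:compare}
Let $\check\bt$ be strongly consistent and root-$n$ consistent, and suppose that $\ell_n(\hbt)\ge\ell_n(\check\bt)$ for all large $n$. Then $\hbt$ has the same two properties, and
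\[
|\Delta_n(\hbt)|_I^2\le|\Delta_n(\check\bt)|_I^2+o_P(1).
\]
\end{lemma}

\begin{proof}
By concavity, $\ell_n\ge\ell_n(\check\bt)$ on the segment joining the two estimators. Hence a ball contains $\hbt$ whenever it contains $\check\bt$ and $\ell_n<\ell_n(\check\bt)$ on its boundary. Almost surely, $\ell_n/n$ converges locally uniformly to a continuous function maximized only at $\bt$. So this applies eventually to each small fixed ball centered at $\bt$. By \eqref{lan}, it also applies to the ball of radius $A/\sqrt n$, with probability arbitrarily close to one when $A$ and then $n$ are large. Inserting both estimators in \eqref{lan} gives the inequality.
\end{proof}

\section{Transformed scores and estimating equations}\label{sec:scores}

Let $g$ be a $C^2$ bijection from an interval in $(0,\infty)$ onto $(0,1)$, with $g'\ne0$, and put $\tau=g'(g^{-1})\,g^{-1}\log g^{-1}$. Equation (5) of \citet{VSQR} is the score equation in $p$ for the variable $[g^{-1}(X)]^{1/p}$. It states that
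\[
\tau'(x)+(\alpha-1)\frac{\tau(x)}x-(\beta-1)\frac{\tau(x)}{1-x}
\]
has sample mean zero. In terms of $v(y)=-e^y\tau(e^{-y})$, this reads
\begin{equation}\label{ee}
P_n\T_{\bt}v=0,\qquad \T_{\bt}v=v'-\alpha v+(\beta-1)qv=\frac{(vf)'}{f}.
\end{equation}
Every positive $C^1$ function $v$ arises in this way, from $g^{-1}(x)=\exp\{-\exp\int_1^{-\log x}{\rm d}t/v(t)\}$. We write $\T$ for the operator at the true parameter.

Let $\mathcal V$ be the class of $C^1$ functions with $v,qv,v'\in L^2(P)$, and put $\bb(v)=(Pv,-P(qv))^\top$.

\begin{lemma}\label{lem:stein}
If $v\in\mathcal V$, then $P\T v=0$ and $P(S\,\T v)=\bb(v)$.
\end{lemma}

\begin{proof}
Suppose only that $v,qv,v'\in L^1(P)$. Then $(vf)'$ is Lebesgue integrable, so $vf$ has finite limits at $0$ and $\infty$. Both vanish, because $vf$ and $qvf$ are integrable and $q(y)\sim1/y$ at $0$. Thus $P\T v=0$. For $v\in\mathcal V$, the Cauchy--Schwarz inequality lets us apply this to $vS_j$. Since $\T(vS_j)=S_j\T v+vS_j'$, the second identity follows.
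\end{proof}

Given $v,\tilde v\in\mathcal V$, let $M$ have rows $\bb(v)^\top$ and $\bb(\tilde v)^\top$, and let $M_n$ be its version with $P_n$ in place of $P$. A point $\hbt$ solves \eqref{ee} for both functions exactly when
\begin{equation}\label{linear}
M_n(\hbt-\bt)=P_n(\T v,\T\tilde v)^\top .
\end{equation}

\begin{theorem}\label{thm:general}
If $\det M\ne0$, then $\hbt$ is strongly consistent and
\[
\sqrt n(\hbt-\bt)=\G_n\varphi+o_P(1),\qquad
\varphi=M^{-1}(\T v,\T\tilde v)^\top=I^{-1}S+\Pi\varphi .
\]
If $v>0$ and $\tilde v/v$ is strictly decreasing, then $\det M<0$, and $\det M_n<0$ for every nonconstant sample.
\end{theorem}

\begin{proof}
Apply the strong law and the central limit theorem to \eqref{linear}. Lemma \ref{lem:stein} shows that the right side is centered and that $P(\varphi S^\top)$ is the identity matrix, which gives the second form of $\varphi$. With $k=\tilde v/v$,
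\begin{equation}\label{det}
-\det M=\tfrac12\,\mathbb E\big[v(Y_1)v(Y_2)\{q(Y_1)-q(Y_2)\}\{k(Y_1)-k(Y_2)\}\big].
\end{equation}
The integrand is positive when $Y_1\neq Y_2$. The same identity holds for the empirical distribution.
\end{proof}

\begin{remark}
In the notation of \citet[Eq.~(16)]{VSQR}, $v=-h_{1j}$, $qv=-h_{2j}$ and $v'=1+h_{3j}+h_{5j}-h_{1j}$. So condition (i) of their Theorem 5.1 implies $v\in\mathcal V$. Once the population system is nonsingular, their conditions (iii) and (iv) can be dropped.
\end{remark}

\section{The closed-form family for $\alpha$ and $\beta$}\label{sec:family}

The estimator $\hbt_r$ uses $g_1(x)=x$ and $g_2(x)=(1-x^{1/s})^{1/r}$. The corresponding functions in \eqref{ee} are $y$ and $-w_r/r$, where $w_r(y)=w(ry)$ and
\begin{equation}\label{w}
w(t)=-(e^t-1)\log(1-e^{-t})=\sum_{k\ge1}\frac{1-e^{-kt}}{k(k+1)}.
\end{equation}
With $m_n(v)=P_n(qv)/P_nv$ and $c_n(v)=P_n(v'-qv)/P_nv$, equation \eqref{ee} is $\alpha=m_n(v)\beta+c_n(v)$. Therefore
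\begin{equation}\label{closed}
\widehat\beta_r=\frac{c_n(y)-c_n(w_r)}{m_n(w_r)-m_n(y)},\qquad
\widehat\alpha_r=m_n(y)\widehat\beta_r+c_n(y).
\end{equation}
The next result extends Proposition 2(i) of \citet{CX}, which is the case $r=1$.

\begin{theorem}\label{thm:positive}
Fix $n\ge2$ and $r>0$. The estimator $\hbt_r$ is finite for every nonconstant sample. Both coordinates are positive for every nonconstant sample if and only if $r\ge1$.
\end{theorem}

\begin{proof}
By \eqref{w}, $w_r/y$ is strictly decreasing. Hence the denominator in \eqref{closed} is positive, by the empirical version of \eqref{det}. Also $c_n(y)>0$, because $yq<1$.

For $s\ge1$, the function $v=1-e^{-sy}$ satisfies $v'-qv=\{sq(sy)-q(y)\}v\le0$. If $r\ge1$, summing over the terms of \eqref{w} gives $c_n(w_r)\le0$, and both coordinates are positive.

If $r<1$, then $w_r'-qw_r\sim(r/2)e^{-ry}$ as $y\to\infty$, so this function is positive at some $y_0$. Take $Y_1=\cdots=Y_{n-1}=y_0$ and let $Y_n\to\infty$. Then $c_n(y)\to0$, while $c_n(w_r)$ has a positive limit. Thus $\widehat\beta_r$ is eventually negative.
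\end{proof}

The solution does not change if $w_r$ is rescaled or a multiple of $y$ is added to it. We may therefore use the pair $(y,v_r)$, where
\begin{equation}\label{vr}
v_0=-y\log y,\qquad v_r=\frac{w_r}{r}+y\log r\ \ (0<r\le1),\qquad v_r=w_r\ \ (1\le r<\infty),\qquad v_\infty=1.
\end{equation}
This also defines the limiting estimators $\hbt_0$ and $\hbt_\infty$. For every $r\in[0,\infty]$, the ratio $v_r/y$ is strictly decreasing.

\section{Asymptotic behavior, uniformly in $r$}\label{sec:uniform}

Let $J=[0,R]$ with $R<\infty$; when $\beta>2$, we also allow $J=[0,\infty]$. By Lemma \ref{lem:bounds}, $v_r\in\mathcal V$ for $r\in J$. Let $M_r$ and $\varphi_r$ be the objects of Theorem \ref{thm:general} for the pair $(y,v_r)$.

All the estimators $\hbt_r$ lie on the random line defined by the first equation, and we choose coordinates adapted to it. Put $\ba=\bb(y)$. Let $\bd=(d_1,d_2)^\top$ be the positive multiple of $(P(qy),Py)^\top$ with $|\bd|_I=1$, and let $\bd_\perp=I^{-1}\ba/(\ba^\top I^{-1}\ba)^{1/2}$. As $\ba^\top\bd=0$, these two vectors are orthonormal for the Fisher norm. Since $\ba^\top\varphi_r=\T y$,
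\begin{equation}\label{split}
\varphi_r=I^{-1}S+\eta\,\bd_\perp+u_r\bd,\qquad
\eta=\frac{\Pi\T y}{(\ba^\top I^{-1}\ba)^{1/2}},\qquad u_r=\bd^\top I\,\Pi\varphi_r .
\end{equation}
The second column of $M_r^{-1}$ is $\lambda_r\bd$, where $1/\lambda_r=\bb(v_r)^\top\bd$. This number is a fixed positive multiple of $\det M_r$, so $\lambda_r<0$. Writing $\kappa_r$ for the first entry of $\bd^\top IM_r^{-1}$, we obtain
\begin{equation}\label{ur}
u_r=\T(\lambda_rv_r+\kappa_ry)-\bd^\top S .
\end{equation}
Finally, define
\[
U_r=\G u_r,\qquad V=\G\eta,\qquad
\sigma^2=\mathrm{Var}(V)=\frac{\|1-\alpha y+(\beta-1)yq\|^2}{\ba^\top I^{-1}\ba}-1 .
\]
The pair $(V,U)$ is independent of $Z$.

\begin{theorem}\label{thm:uniform}
For all $\alpha,\beta>0$, $\sup_{r\in J}|\hbt_r-\bt|\to0$ almost surely, and
\begin{equation}\label{unif}
\sup_{r\in J}\big|\sqrt n(\hbt_r-\bt)-\G_n\varphi_r\big|=o_P(1).
\end{equation}
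In the space of continuous functions on $J$,
\[
\big(\sqrt n(\hbt_r-\bt)\big)_{r\in J}\dto\big(Z+V\bd_\perp+U_r\bd\big)_{r\in J}.
\]
If $\beta\le2$, then $\sup_{0<r<\infty}\sqrt n\,|\hbt_r-\bt|\to\infty$ in probability.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bounds} and Theorem \ref{thm:general}, $M_r$ is continuous and nonsingular on the compact set $J$. So $M_r^{-1}$, $\lambda_r$ and $\kappa_r$ are continuous. By the same lemma, the empirical matrices converge to $M_r$ and $P_n\T v_r\to0$, uniformly and almost surely. It also gives weak convergence of $(\G_n\T v_r)_{r\in J}$, jointly with $\G_n\T y$ and $Z_n$, to a Gaussian process with continuous paths. The assertions on $J$ follow from \eqref{linear} and \eqref{split}.

If $\beta\le2$, then $\|u_r\|\to\infty$ by Lemma \ref{lem:large}. The last assertion follows from the limit for fixed $r$, on letting $r\to\infty$.
\end{proof}

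\section{The limit law of the likelihood-selected estimator}\label{sec:selection}

Let $\R\subset(0,\infty)$ have at least two points, and let $K$ be its closure in $[0,\infty]$. Take nonrandom finite grids $\emptyset\ne\R_1\subset\R_2\subset\cdots\subset\R$ whose union $\R_\infty$ is dense in $\R$. A \emph{likelihood-selected estimator} is $\hbt=\hbt_{\widehat r}$, where $\widehat r$ is any random element of $\R$ such that
\[
\ell_n(\hbt_{\widehat r})\ge\max_{r\in\R_n}\ell_n(\hbt_r).
\]
This covers the fixed grid of \citet[Remark 4.1]{VSQR}, grids that grow at any speed, and exact maximization over an interval. Candidates outside $(0,\infty)^2$ have log-likelihood $-\infty$.

We distinguish two regimes and one exceptional case:
\begin{itemize}
\item[(A)] $\R$ is bounded, or $\beta>2$;
\item[(B)] $\beta\le2$ and $\R$ has bounded gaps, that is, for some $L$ it meets $[t,t+L]$ for every $t>0$;
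\item[(E)] $\alpha=\beta=1$ and $1\in K$.
\end{itemize}

\begin{theorem}\label{thm:main}
For all $\alpha,\beta>0$ and every $\R$, the estimator $\hbt$ is strongly consistent and root-$n$ consistent. Moreover:
\begin{enumerate}[(i)]
\item Under (A), the set $\{U_r:r\in K\}$ almost surely has a unique element $U_*$ of least absolute value, and
\[
\sqrt n(\hbt-\bt)\dto Z+V\bd_\perp+U_*\bd .
\]
\item The limit in (i) is normal if and only if (E) holds. It is then $N_2(0,I^{-1})$.
\item Under (B),
\[
\sqrt n(\hbt-\bt)\dto N_2\big(0,\ I^{-1}+\sigma^2\bd_\perp\bd_\perp^\top\big),
\]
and $\sigma^2=0$ if and only if $\beta=1$.
\item Under (A) or (B), for every $r\in\R$ and $t>0$,
\[
\lim_{n\to\infty}\Pr\big(\sqrt n\,|\hbt-\bt|_I\le t\big)>\lim_{n\to\infty}\Pr\big(\sqrt n\,|\hbt_r-\bt|_I\le t\big),
\]
unless $\alpha=\beta=r=1$, in which case both estimators are efficient.
\end{enumerate}
\end{theorem}

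\begin{proof}
For $r\in\R_\infty$, Lemma \ref{lem:compare} applies with $\check\bt=\hbt_r$ and gives both consistency statements. Write $\Delta_n(\hbt)=\widehat V_n\bd_\perp+\widehat U_n\bd$. The first row of \eqref{linear} does not depend on $r$. With root-$n$ consistency, it gives $\ba^\top\sqrt n(\hbt-\bt)=\G_n\T y+o_P(1)$. Since $\Pi\T y=\T y-\ba^\top I^{-1}S$,
\begin{equation}\label{Vn}
\widehat V_n=\G_n\eta+o_P(1).
\end{equation}
By \eqref{split}, this coordinate cancels from the inequality of Lemma \ref{lem:compare}, leaving
\begin{equation}\label{Un}
\widehat U_n^2\le(\G_nu_r)^2+o_P(1),\qquad r\in\R_\infty .
\end{equation}
We also record that, at $\alpha=\beta=1$, we have $\T y=1-y=S_1$ and $\T v_1=-1-\log(1-e^{-y})=-S_2$. At this parameter value, therefore, $\eta=u_1=0$.

\medskip
{\bf Proof of (i).} Under (A), $K$ lies in an interval $J$ covered by Theorem \ref{thm:uniform}. If (E) holds, then $U_*=0$. If it fails, Lemma \ref{lem:mix} shows that any two of the $u_r$, $r\in K$, are linearly independent. It also shows that their closed convex hull omits $0$, since by compactness of $K$ this hull consists of the integrals $\int u_r\dd\mu(r)$ over probability measures on $K$. So Lemma \ref{lem:gauss} applies, and $U_*$ is unique.

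The sequence $(Z_n,\G_n\eta,(\G_nu_r)_{r\in K},\widehat U_n)$ is tight. Let $(Z,V,U,\widehat U)$ be a limit along a subsequence. By \eqref{unif}, $\min_{r\in K}|\widehat U_n-\G_nu_r|=o_P(1)$, so $\widehat U$ is one of the values $U_r$, $r\in K$. By \eqref{Un}, $|\widehat U|\le|U_r|$ on the countable dense set $\R_\infty$, and hence on $K$. Thus $\widehat U=U_*$ for every subsequential limit.

\medskip
{\bf Proof of (ii).} Under (E), $V=U_*=0$. Conversely, suppose that the limit is normal. Then its coordinate $\bd^\top IZ+U_*$ is normal. The two summands are independent and the first is normal. Dividing characteristic functions shows that $U_*$ is normal, possibly degenerate. If (E) fails, this contradicts Lemma \ref{lem:gauss}.

\medskip
{\bf Proof of (iii).} Choose $r_k\in\R_\infty\cap[k(L+2),(k+1)(L+2)]$. By Lemmas \ref{lem:large} and \ref{lem:sign}, the sequence $U_{r_k}$ almost surely changes sign infinitely often. By Lemma \ref{lem:large}, its increments are centered normal variables with standard deviations $O(k^{-\beta/2}\log k)$. They tend to zero almost surely, by the Borel--Cantelli lemma. At a sign change, $|U_{r_k}|\le|U_{r_{k+1}}-U_{r_k}|$, so $\inf_k|U_{r_k}|=0$ almost surely. For $\varepsilon>0$, \eqref{Un} now gives
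\[
\limsup_{n\to\infty}\Pr(|\widehat U_n|>2\varepsilon)\le\Pr\Big(\min_{k\le m}|U_{r_k}|\ge\varepsilon\Big)\longrightarrow0\qquad(m\to\infty).
\]
With \eqref{Vn}, the limit is $Z+V\bd_\perp$.

Next, $\sigma^2=0$ means that $1-\alpha y+(\beta-1)yq$ is a linear combination of $1$, $y$ and $\log(1-e^{-y})$. This holds for $\beta=1$. For $\beta\ne1$, it would make $yq$ such a combination. Boundedness of $yq$ at $0$ removes the logarithm, and $yq\to0$ at $\infty$ removes the other two terms. This is impossible, since $yq>0$.

\medskip
{\bf Proof of (iv).} Put $U_*=0$ under (B). Given $(V,U)$, the squared Fisher norms of the two limits have noncentral $\chi_2^2$ laws, with noncentralities $V^2+U_*^2\le V^2+U_r^2$. The distribution function at $t^2$ is strictly decreasing in the noncentrality. It therefore suffices that $\Pr(|U_*|<|U_r|)>0$. Under (A) without (E), this is part of Lemma \ref{lem:gauss}. In the other cases $U_*=0$, and Lemma \ref{lem:mix}, applied to the set $\{r\}$, gives $u_r\ne0$ unless $\alpha=\beta=r=1$.
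\end{proof}

Parts (ii) and (iii) give the following sharp threshold.

\begin{corollary}
Select $r$ from $\{0.1,0.2,\ldots,k_n/10\}$, where $k_n\uparrow\infty$ at any speed. Then $\sqrt n(\hbt-\bt)$ converges in distribution for all $\alpha,\beta>0$, and the limit is normal if and only if $\beta\le2$.
\end{corollary}

\begin{corollary}\label{cor:grid}
Let $\R$ be finite. Under (E), $\Pr(\widehat r=1)\to1$. Otherwise, for every $r\in\R$,
\[
\Pr(\widehat r=r)\longrightarrow\pi_r=\Pr\Big(|U_r|=\min_{r'\in\R}|U_{r'}|\Big)\in(0,1).
\]
\end{corollary}

\begin{proof}
By \eqref{unif} and \eqref{Un}, $\limsup\Pr(\widehat r=r)\le\pi_r$. If (E) fails, Lemma \ref{lem:mix} shows that $(U_r)_{r\in\R}$ has a positive density. So the $\pi_r$ are positive and sum to one, which forces convergence. Under (E), $U_1=0$, while $u_r\ne0$ for $r\ne1$ by Lemma \ref{lem:mix} applied to $\{r\}$. Hence $\pi_r=0$ for $r\ne1$.
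\end{proof}

This agrees with the simulations of \citet[Section 7.2]{VSQR}. Their largest reported selection frequency at $n=100$ is $53\%$, and it occurs at $\alpha=\beta=r=1$.

\section{Asymptotically efficient estimators by selection alone}\label{sec:eff}

By \eqref{Vn}, no index set makes $\hbt$ efficient when $\beta\ne1$. The obstacle is that the first equation never changes. We now let both equations vary. For $r>0$, let $z_r(y)=ye^{-ry}$. This is a positive member of $\mathcal V$, so it gives a transformed-score equation, with
\begin{equation}\label{zr}
\T_{\bt}z_r=e^{-ry}\{1-(\alpha+r)y+(\beta-1)yq\}.
\end{equation}
For $r<r'$, define $\hbt_{r,r'}$ by \eqref{closed} with $(z_r,z_{r'})$ in place of $(y,w_r)$. Since $z_{r'}/z_r$ is strictly decreasing, Theorem \ref{thm:general} applies; denote its matrix by $M_{r,r'}$. Take increasing nonrandom finite grids $\R_n$, with at least two points, whose union is dense in $(0,\infty)$. Let $\widetilde\bt$ be a candidate $\hbt_{r,r'}$, $r<r'$ in $\R_n$, of largest likelihood.

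\begin{theorem}\label{thm:eff}
For all $\alpha,\beta>0$, the estimator $\widetilde\bt$ is strongly consistent and
\[
\sqrt n(\widetilde\bt-\bt)=Z_n+o_P(1)\dto N_2(0,I^{-1}).
\]
\end{theorem}

\begin{proof}
As $r\to\infty$, \eqref{zr} gives $(\T z_r)(t/r)\to(\beta-t)e^{-t}$. By Fatou's lemma, $\|\T z_r\|^2\ge cr^{-\beta}$ for large $r$. On $[\delta,\infty)$ we have $|\T z_r|\le Ce^{-r\delta/2}$. Functions vanishing near $0$ are dense in $L^2(P)$, so $\T z_r/\|\T z_r\|\rightharpoonup0$. The same holds for $\Pi\T z_r$, because $\Pi$ differs from the identity by an operator of finite rank.

The map $r\mapsto\Pi\T z_r$ is locally Lipschitz in $L^2(P)$. By Kolmogorov's criterion, $W_r=\G(\Pi\T z_r)$ has a continuous version. By Lemma \ref{lem:sign}, it almost surely has two distinct zeros. Hence the continuous function
\[
Q(r,r')=\big|M_{r,r'}^{-1}(W_r,W_{r'})^\top\big|_I^2,\qquad r<r',
\]
has infimum zero over the pairs from $\bigcup_n\R_n$.

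For a finite set $F$ of such pairs, Lemma \ref{lem:compare} gives strong consistency and
\[
|\Delta_n(\widetilde\bt)|_I^2\le\min_F|\Delta_n(\hbt_{r,r'})|_I^2+o_P(1).
\]
By Theorem \ref{thm:general}, the right side converges in distribution to $\min_FQ$. Letting $F$ increase shows that $\Delta_n(\widetilde\bt)=o_P(1)$.
\end{proof}

\begin{remark}
Efficient estimators were already available through one Fisher-scoring step \citep{VSQR} or estimated optimal test functions \citep{Ebner}, and the former is cheaper to compute. Theorem \ref{thm:eff} shows that choosing among prespecified closed-form candidates is enough.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The estimators $\hbt_r$ satisfy a functional central limit theorem at every parameter value, and selection by likelihood picks the value of a scalar Gaussian process that is nearest to zero. Outside case (E), this value is not normal on bounded index sets or when $\beta>2$. When $\beta\le2$, the process keeps changing sign as $r\to\infty$, so a long grid removes this term and restores normality.

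For $\beta\le2$ and unbounded index sets with unbounded gaps, we have proved strong and root-$n$ consistency but no limit law. We give no rates for the distributional limits and report no new simulations. Those of \citet{VSQR} suggest that the strict gain in Theorem \ref{thm:main}(iv) is numerically small for moderate shape parameters.

\begin{thebibliography}{99}\small
\bibitem[Adler and Taylor(2007)]{AT} Adler, R.\,J. and Taylor, J.\,E. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Chen and Xiao(2022)]{CX} Chen, P. and Xiao, X. (2022). Novel closed-form point estimators for the beta distribution. arXiv:2210.05536.
\bibitem[Chernoff(1954)]{Chernoff} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\bibitem[Ebner et al.(2023)]{Ebner} Ebner, B., Fischer, A., Gaunt, R.\,E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.
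\bibitem[H\'ajek(1970)]{Hajek} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.
\bibitem[Hjort and Pollard(1993)]{HP} Hjort, N.\,L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.
\bibitem[Leeb and P\"otscher(2005)]{LP} Leeb, H. and P\"otscher, B.\,M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\bibitem[Nagai and Yano(2026)]{NY} Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.
\bibitem[Oikonomidis and Trevezas(2026)]{OT} Oikonomidis, I. and Trevezas, S. (2026). Asymptotic efficiency comparison of explicit Dirichlet shape estimators. arXiv:2611.26124.
\bibitem[Papadatos(2022)]{Pap} Papadatos, N. (2022). On point estimators for Gamma and Beta distributions. arXiv:2205.10799.
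\bibitem[Rudin(1991)]{Rudin} Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\bibitem[Tamae et al.(2020)]{TIK} Tamae, H., Irie, K. and Kubokawa, T. (2020). A score-adjusted approach to closed-form estimators for the gamma and beta distributions. \emph{Jpn. J. Stat. Data Sci.} 3, 543--561.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A.\,W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Vila et al.(2025)]{VSQR} Vila, R., Saulo, H., Quintino, F. and Ramos, P.\,L. (2025). A transformed-score approach to closed-form and one-step efficient estimation for the beta distribution. arXiv:2508.12169. Numbering follows the version dated August 2026.
\bibitem[Ye and Chen(2017)]{YC} Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. \emph{Amer. Statist.} 71, 177--181.
\end{thebibliography}

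\appendix
\section{Properties of the estimating functions}

\begin{lemma}\label{lem:bounds}
The functions $v_r,v_r',v_r''$ are jointly continuous in $(r,y)\in[0,\infty]\times(0,\infty)$, and $|v_r(y)|\le C(1+y^{3/2})$. If $h_r$ is any one of $v_r$, $qv_r$, $v_r'$ or $\T v_r$, then
\[
\|\partial_rh_r\|\le Cr^{-1/2}\quad(r<1),\qquad
\|\partial_rh_r\|\le Cr^{-\beta/2},\quad P|\partial_rh_r|\le Cr^{-\beta}\quad(r>1).
\]
For $J$ as in Section \ref{sec:uniform}, the map $r\mapsto h_r$ is continuous from $J$ to $L^2(P)$, and $\{h_r:r\in J\}$ is Glivenko--Cantelli and Donsker.
\end{lemma}

\begin{proof}
We have $w'(t)=-e^t\log(1-e^{-t})-1$ and $w''=w'-q$. Joint continuity follows from these formulas, \eqref{w} and \eqref{vr}. They also give
\[
|w'(t)|+|tw'(t)|+|tw''(t)|\le C\omega(t),\qquad\omega(t)=(1+|\log t|)e^{-t/2}.
\]

For $r<1$, $\partial_rv_r=\chi(ry)/r^2$, where $\chi(t)=tw'(t)-w(t)+t$. Here $\chi(0+)=0$ and $|\chi'(t)|=|tw'(t)+1-tq(t)|\le C\sqrt t$. Using $q\le1/y$, we get $|\partial_rh_r|\le Cr^{-1/2}(y^{1/2}+y^{3/2})$. Since $0<w<1$, this also gives the bound on $|v_r|$.

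For $r>1$ and $t=ry$, we have $\partial_rv_r=tw'(t)/r$, $0\le q\,\partial_rv_r\le w'(t)$ and $\partial_rv_r'=w'(t)+tw''(t)$. Thus $|\partial_rh_r|\le C\omega(ry)$. From $f\le Cy^{\beta-1}$ we get $P[\omega(ry)^j]\le Cr^{-\beta}$ for $j=1,2$.

Finally, $|h_1|\le C(1+|\log y|)$, so $h_1\in L^2(P)$. We may assume $1\in J$. Since $\int_J\|\partial_rh_r\|\dd r<\infty$, the map $r\mapsto h_r$ is continuous in $L^2(P)$. Split $J$ into $O(1/\varepsilon)$ intervals $[r_i,r_{i+1}]$, on each of which this integral is at most $\varepsilon$. The brackets with endpoints $h_{r_i}\pm\int_{r_i}^{r_{i+1}}|\partial_rh_r|\dd r$ cover the class and have $L^2(P)$ size at most $2\varepsilon$. A class with bracketing numbers $O(1/\varepsilon)$ is Glivenko--Cantelli and Donsker \citep[Theorems 19.4 and 19.5]{vdV}.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\beta\le2$ and $L>0$. As $r\to\infty$,
\[
\|u_r\|\to\infty,\qquad \frac{u_r}{\|u_r\|}\rightharpoonup0,\qquad
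\sup_{r\le r'\le r+L}\|u_{r'}-u_r\|=O(r^{-\beta/2}\log r).
\]
\end{lemma}

\begin{proof}
Let $N_r=\|\T v_r\|$. Pointwise, $\T v_r\to-\alpha+(\beta-1)q$, and $Pq^2=\infty$ for $\beta\le2$. So $N_r\to\infty$ by Fatou's lemma if $\beta\neq1$. If $\beta=1$, the same conclusion holds because $v_r$ is bounded and
\[
\|v_r'\|^2=\alpha r\int_0^\infty w'(t)^2e^{-\alpha t/r}\dd t\to\infty .
\]
On each $[\delta,\infty)$, the functions $\T v_r$, $r\ge1$, are uniformly bounded. Hence $\T v_r/N_r\rightharpoonup0$, and Lemma \ref{lem:stein} gives $|\bb(v_r)|=o(N_r)$. In particular, $1/\lambda_r=o(N_r)$.

Since $u_r$ is orthogonal to $S$, \eqref{ur} gives $\lambda_r\bb(v_r)+\kappa_r\ba=I\bd$. So $\kappa_r/\lambda_r=o(N_r)$ as well. Therefore $\|u_r/\lambda_r-\T v_r\|=o(N_r)$. This proves that $\|u_r\|\sim|\lambda_r|N_r\to\infty$ and $u_r/\|u_r\|\rightharpoonup0$.

For the increments, Fatou's lemma in \eqref{det} gives $\liminf|\det M_r|>0$. Also $Pv_r\le1$, and for large $r$
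\[
P(qv_r)\ge w(1)\,q(2/r)\Pr(1/r<Y_1<2/r)\ge cr^{1-\beta}.
\]
Since $-\det M_r=Py\,P(qv_r)-P(qy)\,Pv_r$, these facts give $|\lambda_r|\le C\min(1,r^{\beta-1})$. Lemma \ref{lem:bounds} gives $N_r\le Cr^{1-\beta/2}\log r$. By \eqref{split}, for large $r$,
\[
\|\varphi_r\|\le C|\lambda_r|N_r\le Cr^{\beta/2}\log r .
\]
The first entry of $M_{r'}(\varphi_{r'}-\varphi_r)$ is zero. Computing the second entry yields
\[
u_{r'}-u_r=\lambda_{r'}\big\{\T(v_{r'}-v_r)-\bb(v_{r'}-v_r)^\top\varphi_r\big\}.
\]
By Lemma \ref{lem:bounds}, the norm of the right side is at most $CL(r^{-\beta/2}+r^{-\beta}\|\varphi_r\|)$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $K\subset[0,\infty]$ be compact, with $\infty\notin K$ if $\beta\le2$, and suppose that (E) fails for $K$. Let $\mu$ be a nonzero finite signed measure on $K$ that is either positive or finitely supported. Then $\int u_r\dd\mu(r)\ne0$.
\end{lemma}

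\begin{proof}
Suppose that the integral vanishes. Put $\mu_0=\mu(K)$ and $v=\int(\lambda_rv_r+\kappa_ry)\dd\mu(r)$. By Lemma \ref{lem:bounds}, we may differentiate twice under the integral, and $vf\to0$ at $\infty$. By \eqref{ur}, $\T v=\mu_0\bd^\top S$, so
\begin{equation}\label{ode}
v(y)=-\frac{\mu_0}{f(y)}\int_y^\infty\bd^\top S(t)f(t)\dd t .
\end{equation}
Expanding in powers of $e^{-t}$ gives $v(y)=yA(e^{-y})+\tilde A(e^{-y})$, where $A$ and $\tilde A$ are analytic at $0$ and
\[
A(x)=\mu_0d_1(1-x)^{1-\beta}\sum_{k\ge0}\binom{\beta-1}{k}\frac{(-x)^k}{\alpha+k}.
\]
Computing $A'(0)$, we find that, as $y\to\infty$,
\begin{equation}\label{tail}
v''(y)=\frac{\mu_0d_1(\beta-1)}{\alpha(\alpha+1)}\,ye^{-y}+O(e^{-y}).
\end{equation}

On the other hand, $v''=\int\lambda_rv_r''\dd\mu(r)$. Here $\lambda_0v_0''=|\lambda_0|/y$, $v_\infty''=0$, and by \eqref{w}
\[
\lambda_rv_r''(y)=\gamma_r\sum_{k\ge1}\frac k{k+1}e^{-kry}\quad\text{with }\gamma_r>0,\qquad 0<r<\infty .
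\]
If $\mu$ charged $[0,1)$, then $|v''(y)|\ge ce^{-\rho y}$ for some $\rho<1$ and all large $y$. For positive $\mu$ this holds because all terms are nonnegative. For finitely supported $\mu$ it holds because the leftmost atom dominates. This contradicts \eqref{tail}, so $\mu$ is carried by $[1,\infty]$.

For $r\in K\cap[1,\infty]$, the function $e^y\lambda_rv_r''(y)$ is nonnegative and nonincreasing in $y$, and it is bounded in $r$ at $y=1$. Thus $v''=O(e^{-y})$, and \eqref{tail} forces $\mu_0(\beta-1)=0$. If $\mu_0=0$, then $v=0$ by \eqref{ode}. But $\mu$ is then finitely supported with at least two atoms, and the leftmost one makes $v''\ne0$. Hence $\mu_0\ne0$ and $\beta=1$. In particular, $K$ is bounded.

With $\beta=1$, formula \eqref{ode} gives
\[
\int\gamma_r\sum_{k\ge1}\frac k{k+1}e^{-kry}\dd\mu(r)=v''(y)=\mu_0d_2\sum_{m\ge1}\frac m{m+\alpha}e^{-my},\qquad y>0 .
\]
Both sides are absolutely convergent Laplace transforms, so the underlying measures agree. It follows that $\mu$ is carried by the integers. For positive $\mu$, use the term $k=1$. For finitely supported $\mu$, nothing could cancel the leftmost noninteger atom. Comparing the masses at a prime $p>\max K$ now gives
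\[
\frac{\gamma_1\mu(\{1\})}{p+1}=\frac{\mu_0d_2}{p+\alpha}.
\]
The right side is nonzero, so $1\in K$. Using two such primes gives $\alpha=1$. This is (E), a contradiction.
\end{proof}

\section{Two lemmas on Gaussian processes}

\begin{lemma}\label{lem:sign}
If $h_k\in L^2(P)$ are centered and nonzero, and $h_k/\|h_k\|\rightharpoonup0$, then almost surely $\G h_k$ takes each sign infinitely often.
\end{lemma}

\begin{proof}
The variables $\xi_k=\G h_k/\|h_k\|$ are standard normal. They tend weakly to zero in $L^2$, because $\G$ is a linear isometry on centered functions. Suppose that $A=\{\xi_k\ge0\text{ for all }k\ge k_0\}$ has probability $p>0$. Choose $\delta>0$ with $\Pr(|\xi_k|<\delta)\le p/2$. Then $\mathbb E[\xi_k\mathbf 1_A]\ge\delta p/2$ for $k\ge k_0$, a contradiction. The other sign is treated in the same way.
\end{proof}

The last lemma uses two classical facts. The Borell--TIS inequality states that the supremum $H$ of a bounded separable centered Gaussian process with variances at most $\rho^2$ satisfies $\mathbb EH<\infty$ and $\Pr(H>\mathbb EH+t)\le e^{-t^2/(2\rho^2)}$ \citep[Theorem 2.1.1]{AT}. Milman's theorem states that, for a compact subset of a Hilbert space, every extreme point of its closed convex hull belongs to the subset \citep[Theorems 3.20 and 3.25]{Rudin}.

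\begin{lemma}\label{lem:gauss}
Let $K$ be a compact metric space with at least two points. Let $r\mapsto u_r$ be a continuous map from $K$ to the centered functions in $L^2(P)$, such that $U_r=\G u_r$ has continuous paths. Suppose that any two of the $u_r$ are linearly independent and that their closed convex hull omits $0$. Then $\{U_r:r\in K\}$ almost surely has a unique element $U_*$ of least absolute value, and $\Pr(|U_*|<|U_r|)>0$ for each $r$. The variable $U_*$ is neither normal nor constant.
\end{lemma}

\begin{proof}
Let $T=\min_K|U_r|$, and let $h\ne0$ be the point of least norm in the closed convex hull. Then
\begin{equation}\label{reg}
U_r=c_r\G h+U_r^\circ,\qquad c_r=\langle u_r,h\rangle/\|h\|^2\ge1,
\end{equation}
where $c_r$ is bounded and $U^\circ$ is a bounded process independent of $\G h$. In particular, $\Pr(T>0)>0$.

Fix $U^\circ$ and regard $s=\G h$ as a variable. Call $s$ a tie if $T>0$ and both $T$ and $-T$ are values of $U$. Near a tie no $U_r$ changes sign, and
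\[
\min\{U_r:U_r>0\}+\max\{U_r:U_r<0\}
\]
is strictly increasing in $s$ and vanishes at every tie. So ties are isolated, hence countable, and have probability zero. This proves uniqueness. For $r'\ne r$, the pair $(U_r,U_{r'})$ has a positive density, so $\Pr(T<|U_r|)>0$.

The law of $U_*$ is symmetric and is not a point mass at $0$. Suppose that it is $N(0,\rho^2)$. Then $0<\rho<\|u_r\|$ for all $r$, and $\Pr(T>t)=2\bar\Phi(t/\rho)$, where $\bar\Phi$ is the standard normal tail. Call a function of $t$ \emph{negligible} if it is $o(\bar\Phi(t/\rho))$ as $t\to\infty$. We obtain a contradiction by showing that $\Pr(T>t)$ is negligible.

Partition $K$ into finitely many cells, within each of which $\|u_r-u_{r'}\|\le\rho$. Let $H$ be the supremum of $U_r-U_{r'}$ over pairs in a common cell. By the Borell--TIS inequality, $\Pr(H>2t)$ is negligible. On $\{T>t,\ H\le2t\}$, the sign of $U$ is constant on each cell. It therefore suffices to show that
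\[
p_\epsilon(t)=\Pr\big(\epsilon(r)U_r>t\text{ for all }r\in K\big)
\]
is negligible for each of the finitely many sign functions $\epsilon$ that are constant on cells.

Let $\mathcal C$ be the closed convex hull of $\{\epsilon(r)u_r:r\in K\}$, and let $h_\epsilon$ be its point of least norm. For each $k\in\mathcal C$, we have $\G k\ge t$ almost surely on the event defining $p_\epsilon(t)$. There are three cases.

If $\|h_\epsilon\|<\rho$, then $p_\epsilon(t)\le\Pr(\G h_\epsilon\ge t)$ is negligible.

If $\|h_\epsilon\|>\rho$, apply the decomposition \eqref{reg} to $\epsilon(r)U_r$ and $h_\epsilon$. It gives $p_\epsilon(t)\ge\frac12\bar\Phi((t+A)/\|h_\epsilon\|)$ for some constant $A$. For large $t$ this contradicts $p_\epsilon(t)\le\Pr(T>t)$, so this case does not occur.

If $\|h_\epsilon\|=\rho$, then $h_\epsilon$ lies outside the compact set $\{\pm u_r:r\in K\}$. By Milman's theorem it is not an extreme point of $\mathcal C$, so $h_\epsilon\pm k\in\mathcal C$ for some $k\ne0$. Minimality of $\|h_\epsilon\|$ gives $\langle h_\epsilon,k\rangle=0$. Hence
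\[
p_\epsilon(t)\le\Pr\big(\G h_\epsilon\ge t+|\G k|\big)=\mathbb E\,\bar\Phi\big((t+|\G k|)/\rho\big).
\]
This is negligible by dominated convergence, since $\G k\ne0$ almost surely.
\end{proof}

\end{document}
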